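# A short proof of the approachability theorem for irreducible stochastic games

Claude

*Autonomous unpublished manuscript*

**Keywords:** Markov models, stochastic games, approachability, stopping times

## Abstract

A player in a finite irreducible stochastic game wants a time-averaged payoff vector to converge to a given closed set, whatever the opponent does. Shimkin and Shwartz showed that a separation condition suffices, using a strategy that is revised only on returns to the initial state. We give a short, self-contained proof of this theorem, with the same strategy and the same uniform almost sure convergence. It rests on one inequality of Wald type, obtained from a telescoping sum, and uses no martingale theory. The probability of ever being more than $\varepsilon$ from the set after stage $N$ is shown to be $O(\varepsilon^{-2}N^{-1})$. The characterization of approachable convex sets in these games is also proved.

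## 1. Introduction

Suppose that a user of a shared computer system keeps running averages of several delays, and is satisfied when the vector of averages is near a set $Q$. The decisions of all users affect both the delays and the next state of the system. Can this user be sure of eventual satisfaction? Merging the other users into one adversary makes this a question about a two-person stochastic game with vector payoffs.

The case of a single state is due to Blackwell [BL1]. At each stage, his player finds a point of $Q$ nearest to the current average, and plays so that the next expected payoff lies across the perpendicular hyperplane through that point. Expanding the squared distance shows that the average is drawn to $Q$. Mertens, Sorin and Zamir [ME10] complete this argument with a short supermartingale estimate; see [PE12, Theorem 1.1].

Shimkin and Shwartz [SS14] extended the theorem to finite irreducible stochastic games, by treating each cycle between visits to the initial state as one move. Their later article [SS15] also covers countable state spaces, which are not considered here. Subsequent work changes the strategy or the model. Milman [MI11] plays in blocks of growing length, under weaker assumptions. Kamal [KA7] gives a two-time-scale scheme for convex sets, and [KB6] applies stochastic approximation to Stackelberg games. Learning is studied in [MS8], and matrix games with variable stage durations in [MS9].

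The difficulty with cycles is that their lengths are random and unbounded. The average at the end of a cycle has a random denominator, correlated with the payoff of that cycle, so the one-state argument does not apply as it stands. The proof in [SS14] samples $t\,d(Q,\bar\alpha_t)^2$ at the return times, where $\bar\alpha_t$ is the average payoff. It bounds the drift and the increments of this sequence, takes a Doob decomposition, and proves and applies a uniform strong law for martingales. Further estimates fill in the times between returns and convert the number of cycles back to the number of stages.

Our purpose is to replace these steps by one inequality. The cumulative distance $D_t=t\,d(Q,\bar\alpha_t)$ has no denominator, and its square grows in mean by at most a constant per cycle. We label each cycle by the stage at which it begins, and sum over those begun before a bounded stopping time $\theta$. This gives

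$$E\,D_\theta^2\le \text{const}\cdot E\,\theta .$$

Since $\theta$ counts stages and may fall inside a cycle, Chebyshev's inequality finishes the proof. The rate improves as well: accuracy $\varepsilon_1$ with confidence $1-\varepsilon_2$ holds from stage $O(\varepsilon_1^{-2}\varepsilon_2^{-1})$ onward. This is the order in [ME10] for one state, whereas [SS14] gives $O(\varepsilon_1^{-6}\varepsilon_2^{-3})$.

The contribution is this way of organizing the proof; the ingredients are classical. The expansion of the square is Blackwell's, and its cumulative form is common in regret minimization [CL2]. The strategy, and the observation that the cross term has nonpositive mean over a cycle, belong to [SS14]. The summation up to a stopping time is Wald's device [WA16], and the use of first passages on dyadic blocks goes back to Kolmogorov's strong law.

Sections 2 and 3 set out the model and the two theorems of [SS14]. Section 4 proves the two facts about cycles that we need. Section 5 proves the theorems, and Section 6 comments on the assumptions.

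## 2. The Model

A game between players P1 and P2 is specified by:

(i) a finite set $S$ of states and an initial state $z\in S$;

(ii) finite action sets $I$ for P1 and $J$ for P2;

(iii) a payoff function $A:S\times I\times J\to\mathbb R^m$;

(iv) transition probabilities $p(s'|s,i,j)$.

At stage $t\ge0$ both players know the history $h_t=(s_0,i_0,j_0,\dots,s_t)$, where $s_0=z$. A *strategy* assigns to each history a distribution on the player's actions. The actions $i_t,j_t$ are drawn independently from these distributions, the payoff is $a_t=A(s_t,i_t,j_t)$, and $s_{t+1}$ is drawn from $p(\cdot|s_t,i_t,j_t)$.

Strategies $\sigma$ of P1 and $\gamma$ of P2 determine a probability $P_{\sigma,\gamma}$, with expectation $E_{\sigma,\gamma}$. Conditionally on $h_t$, the remaining play is that of the game started at $s_t$ under the continuations of $\sigma$ and $\gamma$.

A strategy is *stationary* if it depends only on the current state. The letters $f=(f(i|s))$ and $g=(g(j|s))$ always denote stationary strategies of P1 and P2. The following is assumed throughout.

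**Assumption A.** For all $f$ and $g$, the transition matrix

$$P_{f,g}(s'|s)=\sum_{i,j}f(i|s)\,g(j|s)\,p(s'|s,i,j)$$

is irreducible.

Its unique invariant distribution is written $\pi_{f,g}$. The waiting time from stage $t$ to the next visit to $z$ is

$$\tau_t=\inf\{k\ge1: s_{t+k}=z\},$$

and we write $\tau=\tau_0$. When $s_t=z$, the stages $t,\dots,t+\tau_t-1$ form the *cycle begun at $t$*.

## 3. Approachability: Definitions and Main Results

Let $\bar\alpha_t=\frac1t\sum_{k<t}a_k$ for $t\ge1$, and let $d(Q,\alpha)$ be the Euclidean distance from $\alpha$ to $Q$.

**Definition.** P1 *approaches* $Q$ with $\sigma^*$ if, for each $\varepsilon>0$,

$$\lim_{N\to\infty}\ \sup_\gamma\ P_{\sigma^*,\gamma}\Big\{\sup_{t\ge N}d(Q,\bar\alpha_t)>\varepsilon\Big\}=0 .$$

The set $Q$ is then called *approachable*. P2 *excludes* $Q$ with $\gamma^*$ if, with the roles exchanged, P2 approaches the complement of some $\delta$-neighbourhood of $Q$ with $\gamma^*$, where $\delta>0$.

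Playing $\sigma^*$ against $\gamma^*$ shows that an approachable set cannot be excluded.

By the ergodic theorem for finite Markov chains,

$$R(f,g):=\lim_{t\to\infty}E_{f,g}\,\bar\alpha_t=\sum_{s,i,j}\pi_{f,g}(s)\,f(i|s)\,g(j|s)\,A(s,i,j). \tag{3.1}$$

Let $R(f,*)$ be the set of these vectors as $g$ varies, and $R(*,g)$ the set as $f$ varies. Let $K$ be the convex hull of the values of $A$.

**Theorem 1.** *Let $Q\subset\mathbb R^m$ be nonempty and closed. Suppose that each $\alpha\notin Q$ has a nearest point $y(\alpha)\in Q$ and a stationary strategy $f^*(\alpha)$ such that*

$$\langle\alpha-y(\alpha),\,r-y(\alpha)\rangle\le0\qquad\text{for all } r\in R(f^*(\alpha),*). \tag{3.2}$$

*Let $\sigma^*$ be any strategy obeying this rule: whenever $t\ge1$, $s_t=z$ and $\bar\alpha_t\notin Q$, use $f^*(\bar\alpha_t)$ throughout the cycle begun at $t$.*

*Then P1 approaches $Q$ with $\sigma^*$. More precisely, for all $\gamma$, $\varepsilon>0$ and $N\ge1$,*

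$$P_{\sigma^*,\gamma}\Big\{\sup_{t\ge N}d(Q,\bar\alpha_t)>\varepsilon\Big\}\le\frac{16\,c^2M}{\varepsilon^2N}, \tag{3.3}$$

*where $c=\operatorname{diam}K+\max_{\alpha\in K}d(Q,\alpha)$, and $M$ depends only on $p$ and $z$.*

The set $Q$ need not be convex or bounded, and the separation in (3.2) need not be strict. Play is arbitrary in the cycles not covered by the rule.

For convex sets the condition is also necessary.

**Theorem 2.** *Let $Q\subset\mathbb R^m$ be nonempty, closed and convex.*

*(a) $Q$ is approachable exactly when it meets $R(*,g)$ for every $g$.*

*(b) This holds exactly when $Q$ satisfies the hypothesis of Theorem 1.*

*(c) Otherwise P2 excludes $Q$, with any $g^*$ for which $R(*,g^*)$ misses $Q$.*

## 4. Preparatory Results

Both propositions below are familiar from Markov decision theory (cf. [DE3]), and both have brief direct proofs. The first bounds the length of a cycle. For $w\in\mathbb R^S$ put

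$$(\Psi w)(s)=\max_{i,j}\sum_{s'\ne z}p(s'|s,i,j)\,w(s').$$

The map $\Psi$ is continuous, monotone and positively homogeneous. Let $w_k=\Psi^k\mathbf 1$, where $\mathbf 1$ is the vector of ones.

**Proposition 4.1.** *There is an $L$ with $w_L\le\frac12\mathbf 1$. For all strategies and all $t$,*

$$E(\tau_t^2\mid h_t)\le M:=6L^2 .$$

*Proof.* Since $w_1\le w_0$, the $w_k$ decrease to some $w\ge0$ with $\Psi w=w$. Suppose $\max w>0$, and let $C$ be the set of states where this maximum is attained. At each $s\in C$, a pair $(i,j)$ attaining $(\Psi w)(s)$ must lead into $C\setminus\{z\}$ with probability one. Under stationary strategies using these pairs, the nonempty set $C\setminus\{z\}$ is never left, contrary to Assumption A. So $w=0$, and $L$ exists.

The event $\{\tau_t>k+1\}$ equals $\{s_{t+1}\ne z,\ \tau_{t+1}>k\}$. Induction on $k$ therefore gives $P(\tau_t>k\mid h_t)\le w_k(s_t)$. As $w_{kL}\le2^{-k}\mathbf 1$,

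$$E(\tau_t^2\mid h_t)\le L^2\sum_{k\ge0}(2k+1)\,P(\tau_t>kL\mid h_t)\le6L^2. \qquad\square$$

The second proposition says that, over one cycle against a stationary strategy, P2 gains nothing by using the history. Its proof is the usual state–action frequency argument.

**Proposition 4.2.** *Fix $f$.*

*(a) $R(f,*)$ is compact and convex.*

*(b) For every strategy $\gamma$ there is a stationary $g$ with*

$$E_{f,\gamma}\sum_{k<\tau}a_k=(E_{f,\gamma}\,\tau)\,R(f,g).$$

*If $\gamma$ is stationary, one may take $g=\gamma$.*

*Proof.* Let $X$ be the polytope of probability vectors $x$ on $S\times J$ satisfying

$$\sum_jx(s',j)=\sum_{s,i,j}x(s,j)\,f(i|s)\,p(s'|s,i,j),\qquad s'\in S, \tag{4.1}$$

and put $\Lambda x=\sum_{s,i,j}x(s,j)f(i|s)A(s,i,j)$. Any probability vector factors as $x(s,j)=\mu(s)g(j|s)$, and (4.1) says precisely that $\mu=\pi_{f,g}$. In that case $\Lambda x=R(f,g)$ by (3.1). Hence $R(f,*)=\Lambda X$, which proves (a).

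For (b), work under $P_{f,\gamma}$, where $E\tau<\infty$ by Proposition 4.1. Define the probability vector

$$x(s,j)=\frac1{E\tau}\sum_{k\ge0}P(k<\tau,\ s_k=s,\ j_k=j).$$

The event $\{k<\tau\}$ is determined by $h_k$, and given $(h_k,j_k)$ the action $i_k$ has law $f(\cdot|s_k)$. Hence $E\sum_{k<\tau}a_k=(E\tau)\Lambda x$. For the same reason, the two sides of (4.1), multiplied by $E\tau$, are the expected numbers of occurrences of $s'$ in $(s_0,\dots,s_{\tau-1})$ and in $(s_1,\dots,s_\tau)$. These agree because $s_0=s_\tau$. Thus $x\in X$, and factoring $x$ gives the required $g$. If $\gamma$ is stationary, $x$ factors with $g=\gamma$. $\square$

## 5. Proofs of the Main Results

**Proof of Theorem 1.** Fix $\gamma$ and work under $P_{\sigma^*,\gamma}$. All the $\tau_t$ are a.s. finite by Proposition 4.1. Set $y(\alpha)=\alpha$ for $\alpha\in Q$, let $\bar\alpha_0$ be any point of $K$, and write

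$$y_t=y(\bar\alpha_t),\qquad D_t=t\,d(Q,\bar\alpha_t),\qquad t\ge0 .$$

Since $y_t\in Q$, for all $n,t\ge0$ we have

$$D_n\le\Big|\sum_{k<n}(a_k-y_t)\Big|,\qquad\text{with equality when } n=t. \tag{5.1}$$

Also $|a_k-y_t|\le|a_k-\bar\alpha_t|+d(Q,\bar\alpha_t)\le c$, so (5.1) gives

$$D_n\le D_t+c\,|n-t|. \tag{5.2}$$

In particular $D_n\le cn$, so by Proposition 4.1 all the expectations below are finite.

(i) *One cycle.* Fix $t$ and a history $h_t$ of positive probability with $s_t=z$. Put $B=\sum_{k=t}^{t+\tau_t-1}(a_k-y_t)$. By (5.1),

$$D_{t+\tau_t}^2\le|t(\bar\alpha_t-y_t)+B|^2\le D_t^2+2t\,\langle\bar\alpha_t-y_t,B\rangle+c^2\tau_t^2 .$$

The middle term vanishes if $t=0$ or $\bar\alpha_t\in Q$. Otherwise P1 uses $f^*(\bar\alpha_t)$ during the cycle. Proposition 4.2(b), applied to the continuation of $\gamma$, then gives

$$E(B\mid h_t)=E(\tau_t\mid h_t)\,(r-y_t)\qquad\text{for some } r\in R(f^*(\bar\alpha_t),*),$$

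so the middle term has nonpositive conditional mean by (3.2). In every case,

$$E(D_{t+\tau_t}^2-D_t^2\mid h_t)\le c^2M\qquad\text{on }\{s_t=z\}. \tag{5.3}$$

(ii) *Summing the cycles.* Let $\theta\ge1$ be a bounded stopping time, so that $\{t<\theta\}$ is determined by $h_t$. Let $\ell$ be the last stage strictly before $\theta$ with $s_\ell=z$. Then $\ell<\theta\le\ell+\tau_\ell$, and (5.2) gives $D_\theta\le D_{\ell+\tau_\ell}+c\tau_\ell$. The cycles begun before $\theta$ partition $[0,\ell+\tau_\ell)$, and $D_0=0$. Telescoping over them,

$$\tfrac12D_\theta^2\le D_{\ell+\tau_\ell}^2+c^2\tau_\ell^2\le\sum_{t\ge0}1_{\{t<\theta,\ s_t=z\}}\big(D_{t+\tau_t}^2-D_t^2+c^2\tau_t^2\big).$$

The sum has boundedly many terms, and the $t$-th indicator is a function of $h_t$. Condition the $t$-th term on $h_t$, and use (5.3) and Proposition 4.1. This yields

$$E\,D_\theta^2\le4c^2M\sum_{t\ge0}P(t<\theta)=4c^2M\,E\,\theta. \tag{5.4}$$

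(iii) *Convergence.* Given $n\ge1$, let $\theta$ be the first $t\in[n,2n)$ with $d(Q,\bar\alpha_t)>\varepsilon$, and let $\theta=2n$ if there is none. On $\{\theta<2n\}$ we have $D_\theta>\varepsilon n$. By Chebyshev's inequality and (5.4),

$$P\Big\{\max_{n\le t<2n}d(Q,\bar\alpha_t)>\varepsilon\Big\}\le\frac{E\,D_\theta^2}{\varepsilon^2n^2}\le\frac{8c^2M}{\varepsilon^2n}.$$

Summing over $n=N,2N,4N,\dots$ gives (3.3). $\square$

**Proof of Theorem 2.** The outline is that of [BL1] and [SS14]. Where [SS14] invokes the minimax theorem for average-payoff stochastic games [GI4, HK5], we apply Shapley's contraction argument [SH13] to a single cycle. This requires only von Neumann's theorem that a finite matrix game has a value and optimal mixed actions.

Recall that if $y$ is the point nearest to $\alpha$ in a closed convex set $C$, then

$$\langle\alpha-y,\,r-y\rangle\le0\qquad\text{for all } r\in C. \tag{5.5}$$

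(i) *Exclusion.* Suppose that $C=R(*,g^*)$ misses $Q$. We use Proposition 4.2(a) and Theorem 1 with the players exchanged. The set $C$ is compact and convex, so by (5.5) it satisfies (3.2) for P2, with the choice $g^*$ at every $\alpha$. Hence P2 approaches $C$ by always playing $g^*$. Since $C$ is at positive distance from $Q$, this strategy excludes $Q$.

(ii) *Separation.* Suppose that $Q$ meets every $R(*,g)$. Fix $\alpha\notin Q$, with nearest point $y\in Q$, and put

$$\rho(s,i,j)=\langle\alpha-y,\,A(s,i,j)-y\rangle .$$

For $v\in\mathbb R^S$, let $(\Phi v)(s)$ be the value, with P1 minimizing, of the matrix game

$$\Big(\rho(s,i,j)+\sum_{s'\ne z}p(s'|s,i,j)\,v(s')\Big)_{i,j}. \tag{5.6}$$

The values of two matrix games differ by at most the largest absolute difference of corresponding entries. So $|\Phi v-\Phi v'|\le\Psi|v-v'|$ coordinatewise, and by Proposition 4.1,

$$\|\Phi^Lv-\Phi^Lv'\|_\infty\le\tfrac12\|v-v'\|_\infty .$$

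Thus $\Phi^L$ has a unique fixed point $v$. As $\Phi v$ is also fixed by $\Phi^L$, we have $\Phi v=v$. Let $f^*(\cdot|s)$ and $g^*(\cdot|s)$ be optimal in (5.6) for this $v$.

Put $V_k=1_{\{k<\tau\}}v(s_k)$. Under $(f^*,g)$, for any $g$, optimality gives

$$E\big[1_{\{k<\tau\}}\,\rho(s_k,i_k,j_k)\big]\le EV_k-EV_{k+1}.$$

Under $(f,g^*)$, for any $f$, the reverse inequality holds. Sum over $k$, noting that $V_0=v(z)$, $EV_k\to0$ and $E\tau<\infty$. By Proposition 4.2(b), for all $f$ and $g$,

$$(E_{f^*,g}\,\tau)\,\langle\alpha-y,\,R(f^*,g)-y\rangle\ \le\ v(z)\ \le\ (E_{f,g^*}\,\tau)\,\langle\alpha-y,\,R(f,g^*)-y\rangle .$$

Choose $f$ with $R(f,g^*)\in Q$. The right side is then nonpositive by (5.5). Hence so is the left side for every $g$, which is (3.2).

By (ii), the intersection condition implies the hypothesis of Theorem 1. That hypothesis implies approachability, which by (i) implies the intersection condition. This proves (a) and (b), and (i) gives (c). $\square$

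## 6. Concluding Remarks

Two extensions mentioned in [SS14] follow from the same proof.

First, it suffices that $z$ be reachable from every state under every pair of pure stationary strategies. Proposition 4.1 uses nothing more. Its conclusion then shows that $z$ is reachable from every state under each $P_{f,g}$, so the invariant distribution is unique. This is all that (3.1) and Proposition 4.2 require.

Second, the state $z$ at which P1 revises the strategy need not be the initial state. One counts the stages before the first visit to $z$ as a cycle begun at $0$. The bound (5.3) holds for this cycle as well, because Proposition 4.1 applies from any state and the cross term vanishes at $t=0$.

The argument does depend on a uniform second moment bound for the cycle lengths. It does not address games in which the opponent can prevent returns to $z$.

## References

[BL1] Blackwell, D., An analog of the minimax theorem for vector payoffs. Pacific J. Math. 6, 1956, 1–8.

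[CL2] Cesa-Bianchi, N. and G. Lugosi, Prediction, Learning, and Games. Cambridge University Press, 2006.

[DE3] Derman, C., Finite State Markovian Decision Processes. Academic Press, 1970.

[GI4] Gillette, D., Stochastic games with zero stop probabilities. In: Contributions to the Theory of Games III, Princeton, 1957, 179–187.

[HK5] Hoffman, A.J. and R.M. Karp, On nonterminating stochastic games. Management Science 12, 1966, 359–370.

[KB6] Kalathil, D., V.S. Borkar and R. Jain, Approachability in Stackelberg stochastic games with vector costs. arXiv:1411.0728.

[KA7] Kamal, S., A vector minmax problem for controlled Markov chains. arXiv:1011.0675.

[MS8] Mannor, S. and N. Shimkin, A geometric approach to multi-criterion reinforcement learning. J. Machine Learning Research 5, 2004, 325–360.

[MS9] Mannor, S. and N. Shimkin, Regret minimization in repeated matrix games with variable stage duration. Games and Economic Behavior 63, 2008, 227–258.

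[ME10] Mertens, J.-F., S. Sorin and S. Zamir, Repeated Games, Part A: Background Material. CORE Discussion Paper 9420, 1994.

[MI11] Milman, E., Approachable sets of vector payoffs in stochastic games. Games and Economic Behavior 56, 2006, 135–147.

[PE12] Perchet, V., Approachability, regret and calibration: implications and equivalences. arXiv:1301.2663.

[SH13] Shapley, L.S., Stochastic games. Proc. Nat. Acad. Sci. USA 39, 1953, 1095–1100.

[SS14] Shimkin, N. and A. Shwartz, Guaranteed performance regions for Markov models. Technical Report TR 91-8, Systems Research Center, University of Maryland, 1991.

[SS15] Shimkin, N. and A. Shwartz, Guaranteed performance regions in Markovian systems with competing decision makers. IEEE Trans. Automatic Control 38, 1993, 84–95.

[WA16] Wald, A., On cumulative sums of random variables. Ann. Math. Statist. 15, 1944, 283–296.
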